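\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=3cm,right=2.5cm,left=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ent}{\mathrm{Ent}_\mu}
\newcommand{\Var}{\mathrm{Var}_\mu}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Junta theorem for Schreier graphs with a conjugation-invariant set of generators.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{The KKL theorem holds on every finite Schreier graph whose generating set is symmetric and closed under conjugation. Friedgut's Junta theorem has been extended to particular graphs of this kind, such as products, slices and multislices. We prove it on all of them. If the generators have order at most $m$ and $\rho$ is the logarithmic Sobolev constant, then a real-valued function of mean influence $K\rho$ is $\varepsilon$-close in $L^1$ to a function which is exactly invariant under all but a proportion $m\rho\, e^{CK/\varepsilon}$ of the generators. The exponential dependence on $K/\varepsilon$ and the linear dependence on $m$ are each optimal, and closure under conjugation cannot be dropped. The proof uses no product structure and no explicit eigenbasis. It rests on a variational problem over the convex hull of an orbit.}
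\end{abstract}

\section{Introduction}

Two basic results on influences over the Boolean cube are the theorem of Kahn, Kalai and Linial \cite{KKL}, which finds an influential coordinate, and the Junta theorem of Friedgut \cite{Fri}, which describes the functions of small total influence (see \cite{OD} for both). Write $I_i(f)$ for the probability, under the uniform measure, that flipping the $i$-th coordinate changes the value of $f$. Friedgut's result reads as follows.

\begin{theorem}[Friedgut] \label{thm:fri}
Let $f:\{0,1\}^n\to\{0,1\}$, let $I=\sum_i I_i(f)$ and let $\varepsilon>0$. Then $f$ is $\varepsilon$-close in $L^1$ to a function of $e^{O(I/\varepsilon)}$ coordinates.
\end{theorem}

On the cube the two theorems have almost the same proof, but their generalizations have gone different ways. O'Donnell and Wimmer \cite{OW1} extended the KKL theorem to every Schreier graph whose generating set is closed under conjugation. Talagrand's inequality holds in the same generality \cite{CEL,OW2}; see also \cite{Bou1,CCZ} for related inequalities. The Junta theorem has been extended one family at a time: to Cartesian products of graphs \cite{ST}, to discrete tori \cite{BEFKS}, to slices of the cube \cite{Wim,Fil} and to multislices \cite{FOW}.

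Building on Austin's argument for the continuous torus \cite{Aus}, Bouyrie \cite{Bou2} proposed a common scheme. On a Schreier graph, one compares $f$ with its average $\Pi_Tf$ over the subgroup generated by a set $T$ which contains most of the generators. He bounds $f-\Pi_Tf$ by a martingale argument on products, and through the basis of \cite{Fil} on slices, and he notes that such a bound is lacking on a general graph. The difficulty is that hypercontractivity only makes $f$ almost invariant under each element of $T$, and these small errors may add up along long words. We ask whether the Junta theorem nevertheless holds in the whole framework of O'Donnell and Wimmer. It does, with one new parameter which is absent from the KKL theorem: the order of the generators.

Let a finite group $G$ act transitively on a set $X$ with $|X|\geq2$ and uniform probability measure $\mu$. Let $S$ generate $G$, and let $\sigma$ be a probability measure with support $S$ such that
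\begin{equation} \label{eq:normal}
\sigma(s^{-1})=\sigma(s)=\sigma(g^{-1}sg)\qquad (s\in S,\ g\in G).
\end{equation}
The main example is the uniform measure on a symmetric union of conjugacy classes. The \textit{influence} of $s$ on $f:X\to\R$ and the \textit{mean influence} of $f$ are
\[
I_s(f)=\int_X|f(x^s)-f(x)|\,d\mu(x),\qquad \bar I(f)=\sum_{s\in S}\sigma(s)I_s(f).
\]
We write $o(s)$ for the order of $s$, and $\rho$ for the logarithmic Sobolev constant of the random walk on $X$ with steps of law $\sigma$. For $T\subset S$, the function $\Pi_Tf$ is obtained by averaging $f$ on each orbit of the subgroup $\langle T\rangle$. Throughout, $C$ denotes a universal constant whose value may change.

\begin{theorem} \label{thm:main}
Assume \eqref{eq:normal}. For every $f:X\to\R$ and every $\varepsilon>0$, there is a set $J\subset S$ such that
\[
\|f-\Pi_{S\setminus J}f\|_{L^1(\mu)}\leq\varepsilon
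\qquad\text{and}\qquad
\sum_{s\in J}\frac{\sigma(s)}{o(s)}\leq\rho\,\exp\Big(\frac{C\,\bar I(f)}{\rho\,\varepsilon}\Big).
\]
In particular, if every generator has order at most $m$, then $\sigma(J)\leq m\rho\exp(C\bar I(f)/(\rho\varepsilon))$.
\end{theorem}

On the cube, $\rho=2/n$ and $o(s)=2$, so we recover Theorem~\ref{thm:fri}. The Tribes function shows that the exponential dependence is necessary there \cite{OD}. We show in Section~\ref{sec:order} that the statement is false without the weight $1/o(s)$, that the factor $m$ cannot be replaced by $o(m)$, and that conjugation invariance cannot be dropped.

No boundedness is required of $f$. On slices, Theorem~\ref{thm:main} therefore improves the real-valued theorem of \cite{Bou2}, which normalizes the derivatives in $L^\infty$ and has an additional factor $|\log\varepsilon|$ in the exponent. It also applies to graphs with no distinguished coordinates. For instance, on $\mathbb{F}_2^n$ with an arbitrary generating set, a function with $\bar I(f)\leq K\rho$ is $\varepsilon$-close to a function of $O(e^{CK/\varepsilon})$ linear forms.

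We do not try to estimate the spectral gap of the graph generated by $T$. Instead, we maximize a $G$-invariant functional over the convex hull of the translates of the low-frequency part of $f$. If $w$ is a maximizer, so is its translate by a generator $s$. Comparing both with their midpoint shows that a small nonzero derivative of $w$, once normalized, has bounded energy, almost all of which comes from one small set of generators. An entropy argument then shows that few generators can have such a derivative. All the other small derivatives of $w$ are exactly zero.

Several ingredients are classical. The use of hypercontractivity comes from \cite{KKL,Fri}. Extremal elements of the convex hull of an orbit go back to Birkhoff's proof of the mean ergodic theorem \cite{Bir}. The orders enter as in the ``no small subgroups'' arguments around Hilbert's fifth problem \cite{Tao}. Our counting argument is close in spirit to Chang's lemma \cite{Cha} and its entropic proof \cite{IMR}, and logarithmic Sobolev inequalities have been used to bound mutual information in \cite{ALPC}.

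Section~\ref{sec:frame} fixes the notation and recalls the tools. Section~\ref{sec:bool} treats Boolean functions and contains the main argument. In Section~\ref{sec:real} we pass to real-valued functions and give applications. Section~\ref{sec:order} contains the counterexamples, together with a statement for abelian groups which does not involve the orders.

\section{Framework} \label{sec:frame}

All norms and scalar products are taken with respect to $\mu$. The group acts isometrically on functions by $(gf)(x)=f(x^g)$. Set
\[
D_sf=sf-f,\qquad L=\sum_{s\in S}\sigma(s)D_s,\qquad
\mathcal{E}(f,f)=\langle f,-Lf\rangle=\frac12\sum_{s\in S}\sigma(s)\|D_sf\|_2^2.
\]
The operator $L$ is self-adjoint. Since $D_s(gf)=gD_{g^{-1}sg}f$, condition \eqref{eq:normal} also shows that $L$ commutes with the action of $G$.

The operator $\Pi_T$ is the orthogonal projection onto the functions invariant under every element of $T$. We write $\Pi_s$ for $\Pi_{\{s\}}$. Expanding the squares gives
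\begin{equation} \label{eq:cyc}
\|f-\Pi_sf\|_2^2=\frac{1}{2o(s)}\sum_{j=0}^{o(s)-1}\|s^jf-f\|_2^2 .
\end{equation}

\subsection{Normalization}

For $\varphi\geq0$, let $\Ent(\varphi)=\int\varphi\log\varphi\,d\mu-\int\varphi\,d\mu\,\log\int\varphi\,d\mu$. The constant $\rho$ is the largest one such that $\rho\,\Ent(f^2)\leq2\mathcal{E}(f,f)$ for all $f$. It is positive and at most the spectral gap of $-L$ \cite{DSC}. It is convenient to measure sets of generators in units of $\rho$, with or without the orders. For $s\in S$ and $T\subset S$ we put
\[
\nu(s)=\frac{\sigma(s)}{\rho},\qquad \omega(s)=\frac{\nu(s)}{o(s)},\qquad
\cD_T(f)=\sum_{s\in T}\nu(s)\|D_sf\|_2^2,\qquad K(f)=\frac{\bar I(f)}{\rho}.
\]
The logarithmic Sobolev and spectral gap inequalities become
\begin{equation} \label{eq:lsi}
\Ent(f^2)\leq\cD_S(f),\qquad \Var(f)\leq\tfrac12\cD_S(f).
\end{equation}
If $f$ is Boolean, that is $\{0,1\}$-valued, then $\cD_S(f)=K(f)$.

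\subsection{Low frequencies}

For a real number $k\geq1$, let $V$ be the sum of the eigenspaces of $-L$ with eigenvalue at most $\rho k$, and let $Q$ be the orthogonal projection onto $V$. It commutes with $G$, hence with every $D_s$ and $\Pi_s$. By the spectral decomposition,
\begin{equation} \label{eq:tail}
\|f-Qf\|_2^2\leq\frac{\mathcal{E}(f,f)}{\rho k}=\frac{\cD_S(f)}{2k}.
\end{equation}
Hypercontractivity (\cite{Gro}, \cite[Theorem 3.5]{DSC}) states that $\|e^{tL}f\|_4\leq\|f\|_2$ for all $f$ when $e^{2\rho t}=3$. With $R=3^{k/2}$, it follows that
\begin{equation} \label{eq:hyp}
\|v\|_4\leq R\|v\|_2\quad(v\in V),\qquad\text{and by duality}\qquad \|Qf\|_2\leq R\|f\|_{4/3}.
\end{equation}

\section{The case of Boolean functions} \label{sec:bool}

This section is devoted to the following statement.

\begin{theorem} \label{thm:bool}
Assume \eqref{eq:normal}. For every $f:X\to\{0,1\}$ and $k\geq1$, there is $J\subset S$ such that
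\[
\|f-\Pi_{S\setminus J}f\|_2^2\leq\frac{K(f)}{k}\qquad\text{and}\qquad\omega(J)\leq e^{Ck}.
\]
\end{theorem}

Write $K=K(f)$. We may assume that $K\leq k$, since otherwise $J=\emptyset$ works. Define $\tau$, $\eta$ and $M$ by
\begin{equation} \label{eq:par}
\tau=\frac{1}{4kR^2},\qquad (3\eta)^{2/3}=\frac{\tau}{144},\qquad M=\frac{k}{\eta^2}.
\end{equation}
The numbers $R$, $1/\tau$ and $M$ are all at most $e^{Ck}$. We use the two functionals
\[
\Psi(v)=\sum_{s\in S}\nu(s)\|D_sv\|_2^{4/3},\qquad
\Theta(v)=\sum_{s\in S}\omega(s)\|v-\Pi_sv\|_2^2 .
\]
Like $\cD_S$, they are convex. All three are $G$-invariant, by \eqref{eq:normal} and because conjugate elements have the same order.

The proof has two lemmas. The first constructs the approximating function. Its point is that the bounds \eqref{eq:rigid} are homogeneous in $D_sw$, and so remain useful however small $D_sw$ is.

\begin{lemma} \label{lem:var}
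There are $w\in V$ and $J_0\subset S$ such that $\|f-w\|_2^2\leq K/k$, $\nu(J_0)\leq M$, and, for every $s\in S\setminus J_0$,
\begin{equation} \label{eq:rigid}
\cD_{S\setminus J_0}(D_sw)\leq\frac1{32}\|D_sw\|_2^2,\qquad
\Theta(D_sw)\leq\frac1\tau\|D_sw\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=Qf$. As $D_sf$ takes values in $\{-1,0,1\}$, \eqref{eq:hyp} gives $\|D_sh\|_2^{4/3}\leq R^{4/3}I_s(f)$. Also $\|s^jf-f\|_2^2=\|s^jf-f\|_1\leq jI_s(f)$, so that \eqref{eq:cyc} gives $\|f-\Pi_sf\|_2^2\leq o(s)I_s(f)$. Therefore
\begin{equation} \label{eq:start}
\Psi(h)\leq R^2K,\qquad\Theta(h)\leq\Theta(f)\leq K.
\end{equation}
Let $\mathcal{C}\subset V$ be the convex hull of $\{gh:g\in G\}$, and let $w$ maximize
\[
\Phi(v)=\|v\|_2^2-\tau\Psi(v)-\tau\Theta(v)
\]
over the compact set $\mathcal{C}$. Every translate of $w$ is a maximizer too.

We first check that one of these translates is close to $f$. Since $w$ is a convex combination of the functions $gh$, some $g$ satisfies $\langle w,gh\rangle\geq\|w\|_2^2$. Replacing $w$ by $g^{-1}w$, we may assume that $\langle w,h\rangle\geq\|w\|_2^2$. As $\|w\|_2^2\geq\Phi(w)\geq\Phi(h)$, we get
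\[
\|h-w\|_2^2\leq\|h\|_2^2-\|w\|_2^2\leq\tau\big(\Psi(h)+\Theta(h)\big)\leq\frac{K}{2k}.
\]
Since $f-h$ is orthogonal to $V$, this and \eqref{eq:tail} give $\|f-w\|_2^2\leq K/k$.

By convexity and invariance, $\cD_S(w)\leq\cD_S(h)\leq K\leq k$. Hence the set
\[
J_0=\{t\in S:\|D_tw\|_2>\eta\}
\]
satisfies $\nu(J_0)\leq M$.

To prove \eqref{eq:rigid}, we use that if $\|v\|_2,\|v'\|_2\leq\beta$, then
\begin{equation} \label{eq:conv}
\frac{\|v\|_2^{4/3}+\|v'\|_2^{4/3}}{2}-\Big\|\frac{v+v'}{2}\Big\|_2^{4/3}\geq\frac{\|v-v'\|_2^2}{18\,\beta^{2/3}}.
\end{equation}
Indeed, $z\mapsto z^{4/3}-\frac29\beta^{-2/3}z^2$ is convex and nondecreasing on $[0,\beta]$. Its composition with the norm is thus convex on the ball of radius $\beta$, and \eqref{eq:conv} follows from the parallelogram identity.

Fix $s\notin J_0$, and set $w'=sw$ and $u=w'-w=D_sw$, so that $\|u\|_2\leq\eta$. For $t\notin J_0$ we have $\|D_tw\|_2\leq\eta$ and $\|D_tw'\|_2\leq\eta+2\|u\|_2\leq3\eta$. We apply \eqref{eq:conv} with $\beta=3\eta$ to these terms of $\Psi$, plain convexity to its other terms, and the parallelogram identity to the quadratic forms $\|\cdot\|_2^2$ and $\Theta$. Since $w$ and $w'$ are maximizers and their midpoint lies in $\mathcal{C}$,
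\[
0\leq\frac{\Phi(w)+\Phi(w')}{2}-\Phi\Big(\frac{w+w'}{2}\Big)
\leq\frac14\|u\|_2^2-\frac{\tau}{18(3\eta)^{2/3}}\,\cD_{S\setminus J_0}(u)-\frac\tau4\,\Theta(u).
\]
By \eqref{eq:par}, $\tau/(18(3\eta)^{2/3})=8$, and both inequalities of \eqref{eq:rigid} follow.
\end{proof}

The second lemma says that functions which are almost invariant under $S\setminus J_0$ can jointly carry only about $\nu(J_0)$ bits of information. Let $\varphi_1,\dots,\varphi_d:X\to[-\frac12,\frac12]$. Let $\xi$ be a random point of law $\mu$. Given $\xi$, let $Y_1,\dots,Y_d\in\{-1,1\}$ be independent, with means $\varphi_1(\xi),\dots,\varphi_d(\xi)$. Write $Y_{<i}=(Y_1,\dots,Y_{i-1})$, and define the prediction errors $r_i\geq0$ by
\[
b_i(Y_{<i})=\E\big[\varphi_i(\xi)\,\big|\,Y_{<i}\big],\qquad r_i^2=\E\big[(\varphi_i(\xi)-b_i(Y_{<i}))^2\big].
\]

\begin{lemma} \label{lem:info}
For every $J_0\subset S$,
\begin{equation} \label{eq:upper}
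\frac12\sum_{i=1}^dr_i^2\leq2\nu(J_0)+\sum_{i=1}^d\cD_{S\setminus J_0}(\varphi_i).
\end{equation}
Moreover, for every $s\in S$ and $1\leq i\leq d$,
\begin{equation} \label{eq:lower}
\|\varphi_i-\Pi_s\varphi_i\|_2\leq\sqrt2\,r_i+\Big(\sum_{j<i}\|\varphi_j-\Pi_s\varphi_j\|_2^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\leq i\leq d$ and $y\in\{-1,1\}^i$, let $p_i(x,y)=\prod_{j\leq i}\frac12(1+y_j\varphi_j(x))$. For all $x,x'\in X$,
\begin{equation} \label{eq:hell}
\sum_y\Big(\sqrt{p_i(x,y)}-\sqrt{p_i(x',y)}\Big)^2\leq\min\Big(2,\ \sum_{j\leq i}(\varphi_j(x)-\varphi_j(x'))^2\Big).
\end{equation}
To see this, note that the curve of unit vectors $\gamma(\alpha)=(\sqrt{(1+\alpha)/2},\sqrt{(1-\alpha)/2})$ has speed $\frac12(1-\alpha^2)^{-1/2}\leq1$ on $[-\frac12,\frac12]$. With $c_j=\gamma(\varphi_j(x))\cdot\gamma(\varphi_j(x'))\in[0,1]$, the left side of \eqref{eq:hell} equals $2-2\prod_jc_j$. This is at most $2$, and at most $\sum_j(2-2c_j)=\sum_j|\gamma(\varphi_j(x))-\gamma(\varphi_j(x'))|^2$.

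The mutual information between $\xi$ and $(Y_1,\dots,Y_d)$ is
\[
\mathcal{I}=\sum_{y\in\{-1,1\}^d}\Ent\big(p_d(\cdot,y)\big).
\]
Apply the logarithmic Sobolev inequality \eqref{eq:lsi} to each $\sqrt{p_d(\cdot,y)}$ and sum over $y$. Using the first bound of \eqref{eq:hell} for the generators in $J_0$ and the second for the others, we find that $\mathcal{I}$ is at most the right side of \eqref{eq:upper}.

On the other hand, by the chain rule, $\mathcal{I}$ is the sum over $i$ of the expected relative entropy of the law of $Y_i$ given $(\xi,Y_{<i})$ with respect to its law given $Y_{<i}$. These two laws on $\{-1,1\}$ have means $\varphi_i(\xi)$ and $b_i(Y_{<i})$. By Pinsker's inequality, the $i$-th term is at least $r_i^2/2$. This proves \eqref{eq:upper}.

For \eqref{eq:lower}, write $p=p_{i-1}$ and work in $L^2(X\times\{-1,1\}^{i-1})$, with the product of $\mu$ and the counting measure. The function $F(x,y)=(\varphi_i(x)-b_i(y))\sqrt{p(x,y)}$ has norm $r_i$, and so does $(x,y)\mapsto F(x^g,y)$ for any $g\in G$. Furthermore,
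\begin{align*}
\big(\varphi_i(x^g)-\varphi_i(x)\big)\sqrt{p(x,y)}
={}&F(x^g,y)-F(x,y)\\
&-\big(\varphi_i(x^g)-b_i(y)\big)\Big(\sqrt{p(x^g,y)}-\sqrt{p(x,y)}\Big).
\end{align*}
Since $|\varphi_i-b_i|\leq1$, taking norms and using \eqref{eq:hell} gives
\[
\|g\varphi_i-\varphi_i\|_2\leq2r_i+\Big(\sum_{j<i}\|g\varphi_j-\varphi_j\|_2^2\Big)^{1/2}.
\]
Take the quadratic mean over $g\in\langle s\rangle$. Minkowski's inequality and \eqref{eq:cyc} yield \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bool}]
Let $w$ and $J_0$ be given by Lemma~\ref{lem:var}, and set
\[
B=\{s\in S\setminus J_0:D_sw\neq0\},\qquad J=J_0\cup B.
\]
The function $w$ is invariant under $S\setminus J$, so $\|f-\Pi_{S\setminus J}f\|_2^2\leq\|f-w\|_2^2\leq K/k$. As $\omega(J_0)\leq\nu(J_0)\leq M$, it remains to bound $\omega(B)$.

For $s\in B$, let $u_s=D_sw/\|D_sw\|_2$. Then $\Pi_su_s=0$. Also $u_s\in V$, so $\|u_s\|_4\leq R$ by \eqref{eq:hyp}. Let $\bar u_s=\max(-R^2,\min(u_s,R^2))$. Pointwise $|u_s-\bar u_s|\leq u_s^2/(4R^2)$, and hence $\|u_s-\bar u_s\|_2\leq\frac14$. Put
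\[
a=\frac1{2R^2},\qquad\psi_s=a\,\bar u_s,
\]
so that $|\psi_s|\leq\frac12$. Truncation is $1$-Lipschitz, so it increases neither $\cD_{S\setminus J_0}$ nor, by \eqref{eq:cyc}, $\Theta$. With \eqref{eq:rigid} we obtain
\begin{equation} \label{eq:psi}
\|\psi_s-\Pi_s\psi_s\|_2\geq\frac{3a}{4},\qquad
\cD_{S\setminus J_0}(\psi_s)\leq\frac{a^2}{32},\qquad
\Theta(\psi_s)\leq\frac{a^2}{\tau}.
\end{equation}
Let $d=\lfloor64M/a^2\rfloor+1$. By the last bound and Markov's inequality, the set
\[
N(s)=\Big\{t\in S:\|\psi_s-\Pi_t\psi_s\|_2^2>\frac{a^2}{16d}\Big\}
\]
satisfies $\omega(N(s))\leq16d/\tau$.

Suppose that $\omega(B)>16d^2/\tau$. We can then choose $s_1,\dots,s_d\in B$ one after the other, with $s_i\notin N(s_j)$ whenever $j<i$. Apply Lemma~\ref{lem:info} to $\varphi_i=\psi_{s_i}$. Inequality \eqref{eq:lower} with $s=s_i$ gives $\frac34a\leq\sqrt2\,r_i+\frac14a$, that is $r_i^2\geq a^2/8$. Then \eqref{eq:upper} and \eqref{eq:psi} give
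\[
\frac{da^2}{16}\leq2M+\frac{da^2}{32},
\]
contrary to the choice of $d$. Hence $\omega(J)\leq M+16d^2/\tau\leq e^{Ck}$.
\end{proof}

\noindent\textit{Remark.} In \cite{Fri,Bou2}, the exceptional set is read off from the large influences of $f$. Here it is defined through $w$, and we do not claim that it has the form $\{s:I_s(f)>\eta\}$.

\section{The case of real-valued functions} \label{sec:real}

In Theorem~\ref{thm:bool}, the error is linear in $K(f)$ and the size of $J$ depends only on $k$. This allows us to sum over level sets.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $K=K(f)>0$. Set $\delta=\varepsilon/2$ and $k=4K/\varepsilon$. By the co-area formula, $\int_\R K(\mathbf{1}_{\{f>z\}})\,dz=K$. Hence there is $z_0\in[0,\delta)$ such that
\[
\delta\sum_{j\in\Z}K_j\leq K,\qquad\text{where}\quad f_j=\mathbf{1}_{\{f>z_0+j\delta\}},\quad K_j=K(f_j).
\]
From now on, $j$ runs over the finitely many indices for which $f_j$ is not constant. Rounding the values of $f$ to the midpoints of the grid $z_0+\delta\Z$ shows that $\|f-c-\delta\sum_jf_j\|_\infty\leq\delta/2$ for some constant $c$.

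We choose sets $J_j\subset S$ with
\begin{equation} \label{eq:level}
\|f_j-\Pi_{S\setminus J_j}f_j\|_2^2\leq K_j/k.
\end{equation}
If $k<1$, we take every $J_j$ empty, as $\Var(f_j)\leq K_j/2$ by \eqref{eq:lsi}. Let $k\geq1$. If $K_j\leq e^{-k}$, we can again take $J_j=\emptyset$. Indeed, let $\alpha$ be the smaller of $\int f_j\,d\mu$ and $1-\int f_j\,d\mu$. Then $\alpha\leq2\Var(f_j)\leq K_j\leq e^{-k}$, and \eqref{eq:lsi} applied to $f_j$ or $1-f_j$ gives
\[
k\,\Var(f_j)\leq k\alpha\leq\alpha\log(1/\alpha)\leq K_j.
\]
There remain at most $e^kK/\delta\leq ke^k$ indices, and for these we take $J_j$ from Theorem~\ref{thm:bool}.

In both cases, $J=\bigcup_jJ_j$ satisfies $\omega(J)\leq e^{Ck}$, which is the required bound. Let $\Pi=\Pi_{S\setminus J}$. Its range contains that of $\Pi_{S\setminus J_j}$, so \eqref{eq:level} also holds for $\Pi$. Since $f_j$ is Boolean and $\Pi$ is a conditional expectation, $\|f_j-\Pi f_j\|_1=2\|f_j-\Pi f_j\|_2^2$. Thus
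\[
\|f-\Pi f\|_1\leq\delta+\delta\sum_j\frac{2K_j}{k}\leq\frac\varepsilon2+\frac{2K}{k}=\varepsilon. \qedhere
\]
\end{proof}

When $f$ is Boolean, the approximation can be taken Boolean: replacing $\Pi f$ by the majority value of $f$ on each orbit does not increase the $L^1$ error.

A junta on the cube is also a function which is constant on the cells of a partition of bounded size. This feature persists in general.

\begin{corollary} \label{cor:index}
Assume \eqref{eq:normal}, and that all generators have order at most $m$. Let $f:X\to\R$ and $\varepsilon>0$. Then $f$ is $\varepsilon$-close in $L^1$ to a function invariant under a subgroup $H$ which has at most $\exp(2m\,e^{CK(f)/\varepsilon})$ orbits on $X$. On a Cayley graph, this bounds the index of $H$. In particular, on $\mathbb{F}_p^n$ ($p$ prime) with any symmetric generating set, $f$ is $\varepsilon$-close to a function of at most $\frac{2p}{\log p}\,e^{CK(f)/\varepsilon}$ linear forms.
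\end{corollary}

\begin{proof}
Take $H=\langle S\setminus J\rangle$, with $J$ from Theorem~\ref{thm:main}. If $O$ is an orbit of $H$, then \eqref{eq:lsi} gives
\[
\mu(O)\log\frac1{\mu(O)}\leq\cD_S(\mathbf{1}_O)=\cD_J(\mathbf{1}_O)\leq2\nu(J)\mu(O).
\]
So there are at most $e^{2\nu(J)}$ orbits, and $\nu(J)\leq m\,\omega(J)$.
\end{proof}

Next, let $X$ be a multislice, that is, the set of words of length $n$ in which $\ell\geq2$ letters appear with prescribed multiplicities $n_1,\dots,n_\ell\geq1$. The generators are the transpositions $\tau_{ij}$. As in \cite{Fil,Bou2}, set $\mathrm{Inf}(f)=\frac1n\sum_{i<j}I_{\tau_{ij}}(f)$. For Boolean functions on balanced slices and multislices, the next statement is due to \cite{Wim} and \cite{FOW}.

\begin{corollary}
Let $n_*=\min_in_i$ and $\varepsilon>0$. Every real-valued function $f$ on the multislice is $\varepsilon$-close in $L^1$ to a function of at most $4\exp\big(C\,\mathrm{Inf}(f)\log(n/n_*)/\varepsilon\big)$ coordinates.
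\end{corollary}

\begin{proof}
Salez \cite{Sal} proved that $1/\rho\leq Cn\log(n/n_*)$ (for slices, see \cite{LY}). Hence $K(f)\leq C\,\mathrm{Inf}(f)\log(n/n_*)$. The centered functions of one coordinate are eigenfunctions of $-L$ with eigenvalue $2/(n-1)$, so $\rho\leq2/(n-1)$.

View $S\setminus J$ as a graph on $\{1,\dots,n\}$. Some vertex has at most $(n-1)\sigma(J)\leq4e^{CK(f)/\varepsilon}$ non-neighbours other than itself. The edges at this vertex generate all the permutations which fix these non-neighbours. Therefore $\Pi_{S\setminus J}f$ depends only on the corresponding coordinates.
\end{proof}

On the discrete torus $(\Z/m\Z)^n$, the constant $\rho$ is of order $1/(nm^2)$. Theorem~\ref{thm:main} then gives $O(\exp(Cm^2\sum_iI_{e_i}(f)/\varepsilon))$ coordinates. This removes the factor $\log(1/\varepsilon)$ of \cite{Bou2}, but does not recover the better dependence on $m$ of \cite{BEFKS}.

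\section{The role of the hypotheses} \label{sec:order}

\subsection{The case of generators of large order}

The following example shows that the Junta theorem can fail on Cayley graphs for which the KKL theorem holds as strongly as on the cube. Let $n\geq2$, $m=2^n$, $X=G=\Z/m\Z$ and $S=\{\pm2^j:0\leq j<n\}$. For $1\leq b\leq m$, let $\sigma$ give mass $b/Z$ to each of $\pm1$ and mass $1/Z$ to the other generators, where $Z=2n-3+2b$.

\begin{proposition} \label{prop:cyclic}
In this setting $2/Z\leq\rho\leq16/Z$. The indicator $f$ of $\{m/2,\dots,m-1\}$ satisfies $K(f)\leq4$. Every function invariant under even one generator is at $L^1$ distance at least $\frac12$ from $f$.
\end{proposition}

\begin{proof}
Identify $X$ with $\{0,1\}^n$ through binary expansions. Flipping the $j$-th digit of $x$ gives $x+2^j$ or $x-2^j$. The logarithmic Sobolev inequality of the cube \cite{Gro} therefore implies
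\[
\Ent(v^2)\leq\frac12\sum_{s\in S}\|D_sv\|_2^2\leq Z\,\mathcal{E}(v,v),
\]
that is $\rho\geq2/Z$. Since $I_{\pm2^j}(f)=2^{j+1}/m$, we have $\bar I(f)\leq8/Z$ and $K(f)\leq4$. By \eqref{eq:lsi}, $\frac14=\Var(f)\leq\bar I(f)/(2\rho)$, so $\rho\leq16/Z$. Finally, every nontrivial subgroup of $G$ contains $m/2$, and $f(x+m/2)=1-f(x)$.
\end{proof}

For $\varepsilon<\frac12$, the only possible choice in Theorem~\ref{thm:main} is thus $J=S$. When $b=1$, the measure $\sigma$ is uniform and $\sigma(J)/\rho\geq(2n-1)/16$ is unbounded, so the orders cannot be omitted. When $b=m$, the two generators $\pm1$, which have order $m$, already have mass at least $m\rho/8$. So the factor $m$ in Theorem~\ref{thm:main} is optimal, and $1/o(s)$ cannot be replaced by $\theta(o(s))$ if $m\theta(m)\to\infty$. The second example can also be realized with a uniform $\sigma$: let $(\Z/m\Z)^2$ act through its first coordinate, with generators $(\pm1,z)$ for $z\in\Z/m\Z$ and $(\pm2^j,0)$ for $1\leq j<n$.

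On abelian groups, some structure survives whatever the orders are. It is expressed by characters rather than by a subgroup.

\begin{proposition}
Let $X=G$ be abelian, $f:G\to\{0,1\}$ and $k\geq1$. There are characters $\chi_1,\dots,\chi_d$, with $d\leq e^{Ck}$, such that
\[
\sum_{\chi\notin\Gamma}|\hat f(\chi)|^2\leq\frac{K(f)}{k},\qquad\text{where}\quad
\Gamma=\big\{\chi_1^{\epsilon_1}\cdots\chi_d^{\epsilon_d}:\epsilon_i\in\{-1,0,1\}\big\}.
\]
\end{proposition}

\begin{proof}
We may assume that $K=K(f)\leq k$, and we keep the parameters \eqref{eq:par}. Let $h=Qf$, $J_0=\{t:\|D_th\|_2>\eta\}$ and $T=S\setminus J_0$. Then $\nu(J_0)\leq M$, and by \eqref{eq:start},
\[
\cD_T(h)\leq\eta^{2/3}\Psi(h)\leq\frac{K}{16k}.
\]
Both $Q$ and $\cD_T$ are diagonal in the basis of characters. By \eqref{eq:tail} and Markov's inequality, the Fourier weight of $f$ outside $\Lambda=\{\chi:\cD_T(\chi)\leq\frac18\}$ is at most $K/k$.

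Let $\{\chi_1,\dots,\chi_d\}$ be a maximal dissociated subset of $\Lambda$. Here dissociated means that $\prod_i\chi_i^{\epsilon_i}=1$ with $\epsilon_i\in\{-1,0,1\}$ forces all $\epsilon_i=0$. By maximality, $\Lambda\subset\Gamma$. Apply Lemma~\ref{lem:info} to $\varphi_i=\frac12\mathrm{Re}\,\chi_i$. Every nonempty product of distinct $\varphi_j$ has mean zero, so $b_i=0$ and $r_i^2=\|\varphi_i\|_2^2\geq\frac18$. Also $\cD_T(\varphi_i)\leq\frac1{32}$. Thus \eqref{eq:upper} gives $d/16\leq2M+d/32$, that is $d\leq64M$.
\end{proof}

\subsection{The case of generating sets not closed under conjugation}

Closure under conjugation is needed for the KKL theorem \cite{OW2}. It is needed in Theorem~\ref{thm:main} as well, even when the generators are involutions and the graph is a cube.

Let $X$ be the set of pairs $(x,y)$ with $x,y\in\{0,1\}^{\Z/n\Z}$. Put $\pi(x)=\sum_iix_i\in\Z/n\Z$, and write $x\oplus e_i$ for $x$ with its $i$-th bit flipped. Let $\sigma$ be uniform on the $2n$ involutions
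\[
s_j:(x,y)\mapsto(x\oplus e_{j+\pi(y)},\,y),\qquad t_j:(x,y)\mapsto(x,\,y\oplus e_{j+\pi(x)})\qquad(j\in\Z/n\Z).
\]
The associated chain is the simple random walk on the cube of dimension $2n$. Hence $\rho=1/n$, and $f(x,y)=x_0$ has $K(f)=\frac12$.

Let $J\subset S$ with $|J|<n/4$, and fix $(x,y)$ and $i$. For any $l$, applying in turn
\[
t_{l-\pi(x)},\qquad s_{i-\pi(y\oplus e_l)},\qquad t_{l-\pi(x\oplus e_i)}
\]
sends $(x,y)$ to $(x\oplus e_i,y)$. The map $l\mapsto\pi(y\oplus e_l)=\pi(y)\pm l$ is at most two-to-one, so at most $4|J|<n$ values of $l$ use a generator from $J$. Any bit of $x$, and likewise of $y$, can therefore be flipped using only $S\setminus J$. It follows that $\Pi_{S\setminus J}f=\frac12$. An approximation within $\varepsilon<\frac12$ thus requires $\sigma(J)\geq\frac18$, whereas the bound of Theorem~\ref{thm:main} would be $O_\varepsilon(1/n)$.

\end{document}
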